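\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\CN}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Er}{\mathcal{E}_{\mathrm{r}}}
\newcommand{\Eb}{\mathcal{E}_{\mathrm{b}}}
\newcommand{\ps}{p^{\star}}
\newcommand{\bF}{\bar{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\textbf{Securing Planar Formations of $n$ Robots under Heterogeneous Sensing: Contracting Laws and Expansive Motions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies planar teams of $n$ single-integrator robots in which each robot sees the directions of its neighbors but may lack a compass, a range sensor, or both. Sensing is mutual, all frames have the same handedness, and there is no memory or communication. We ask when a desired shape can be secured by a contracting law, under which solutions never move apart and the linearized shape error strictly decreases.

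We construct such a law whenever the shape is rigid for the shared measurements and has no nonzero expansive motion. The robots, modeled as points that may meet, then converge exponentially from every initial configuration and for all positive robot gains. For instance, if all robots measure range, two compasses suffice on every infinitesimally rigid framework. On a nondegenerate Delaunay triangulation, compasses on the convex hull and two neighboring range sensors suffice.

Conversely, if the blocks of the graph induced by the range-sensing robots are generically rigid, then for almost every shape our condition is necessary for the existence of any twice continuously differentiable contracting law. On arbitrary graphs we give an exact semidefinite test for laws in which range-sensing robots respond additively to their other neighbors. The only new terms it requires are multiples of gradients of signed areas.
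\end{abstract}

\section{Introduction}\label{sec:intro}

Robots that work together need not carry the same sensors. A camera reports directions but not distances, a compass may be unusable indoors, and equipping every robot fully is costly. Most formation controllers nevertheless require both ends of a link to measure the same quantity \cite{Oh}.

Chan, Jayawardhana and Garcia de Marina \cite{Chan1} dropped this requirement. Their \emph{distance robots} measure relative positions without a compass, and their \emph{bearing robots} have a compass but no range sensor. When each robot follows its own gradient law, a team of three can settle into a flipped shape that travels forever. In \cite{Chan2} they added a signed area term. For one distance robot, two bearing robots and an isosceles triangle, they found gain ratios that exclude these moving configurations and the undesired equilibria. Larger teams are built in \cite{Chen} by adding one robot at a time. That analysis is by linearization and also imposes conditions on the gains.

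Global results for large teams rely on more uniform equipment. The bearing laws of \cite{Tron,ZhaoLiDing} need a common orientation at every robot. Complex Laplacian laws need range at every robot, together with specially computed stabilizing gains \cite{Lin} or a feasible semidefinite program \cite{Fathian}. The recent controller of \cite{ZhaoWu} converges almost globally on any connected graph without compasses, but it uses range at every robot, internal states and communication.

The displacement law and the bearing law of \cite{ZhaoLiDing} need no tuning because they are contracting: the distance between two solutions never increases. This property survives any change of the robots' gains, and it excludes moving configurations. We ask which heterogeneous teams, of any size and shape, can have it. Our answers are the following.
\begin{enumerate}
\item A contracting law exists if the desired shape is rigid for the shared measurements and has no nonzero \emph{expansive motion} (Theorem~\ref{thm:suff}). Its weights are computed offline by a linear program. It converges exponentially from every initial configuration, for all positive robot gains.
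\item Suppose that the blocks of the graph induced by the range-sensing robots are generically rigid. Then, for almost every shape, no $C^2$ contracting law of any form exists unless these two conditions hold (Theorem~\ref{thm:iff}).
\item For every graph and shape, semidefinite conditions decide existence among the laws in which range-sensing robots respond additively to their other neighbors (Theorem~\ref{thm:sdp}). Signed areas reappear here, and they are sometimes indispensable.
\end{enumerate}
The necessity statements concern contracting laws only, and do not say that other teams cannot be stabilized. Collision avoidance is not addressed.

Several ingredients of the construction are known. That a weighted sum of bearings can be used without a compass underlies the Fermat--Weber law for a single robot \cite{Trinh}. Positive stresses, their energies and their duality with expanding motions come from tensegrity theory \cite{RothWhiteley,Connelly}. Stresses are also used in affine formation control \cite{ZhaoAffine}. Pair forces perpendicular to a link are familiar from odd elasticity \cite{Odd}. Here they balance the robots that have no compass, without affecting the rate at which the error is dissipated.

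Section~\ref{sec:prel} collects preliminaries and Section~\ref{sec:setup} states the problem. The three results are proved in Sections~\ref{sec:suff}, \ref{sec:nec} and \ref{sec:area}. Two examples follow in Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:concl}.

\paragraph*{Notation}
We identify the plane with $\CN$ and write $\iota$ for the imaginary unit. On $\CN^n$ we use the real inner product $\ip{x}{y}=\operatorname{Re}\sum_i x_i\bar y_i$, and all derivatives are real derivatives. The all-ones vector is $\one$, and $\one_Q$ is the indicator vector of a set $Q$. For $x\in\CN^n$ we put $x_{ij}=x_j-x_i$. For positions $p$ we write $z_{ij}=p_j-p_i$, $d_{ij}=|z_{ij}|$ and $g_{ij}=z_{ij}/d_{ij}$. A star marks values at the desired shape. Sums over sets of links count each link once.

\section{Preliminaries}\label{sec:prel}

\subsection{Robot configurations}
The robots $\cV=\{1,\dots,n\}$, $n\ge2$, obey $\dot p_i=u_i$. They sense each other along the links of a connected undirected graph $\mathcal{G}$, and $\mathcal{N}_i$ is the set of neighbors of robot $i$. Let $\Omega\subset\CN^n$ be the set of configurations with pairwise distinct positions. Given a \emph{target} $\ps\in\Omega$, the desired configurations form the set $\mathcal{S}_p=\ps+\CN\one$. A \emph{moving configuration} is a solution in which all robots have the same constant nonzero velocity.

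The set $\Omega$ is connected, and it remains connected when some positions are fixed. Hence a $C^1$ function on $\Omega$ whose derivatives with respect to some positions vanish is a function of the other positions alone.

\subsection{Sensors}
Every robot measures the bearings of its neighbors in its own frame, and all frames have the same handedness. The robots in $\cC\neq\emptyset$ have a \emph{compass}, so their frames are aligned with the global frame. The robots in $\cR$ have a \emph{range sensor}, and we put $\cB=\cV\setminus\cR$. The distance robots and bearing robots of \cite{Chan1,Chan2} form $\cR\setminus\cC$ and $\cC\setminus\cR$, respectively.

A link with both ends in $\cR$ is a \emph{range link}. Every other link is a \emph{bearing link}. These two sets are denoted by $\Er$ and $\Eb$. A \emph{cluster} is a connected component of the graph $(\cR,\Er)$, possibly a single robot. A \emph{block} is a bridge or a maximal $2$-connected subgraph of that graph. The blocks partition $\Er$.

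\subsection{Rigidity and expansive motions}
A framework is \emph{infinitesimally rigid} at $\ps$ if every $x$ with $x_{ij}\in\RN z^\star_{ij}$ on all its links has the form $\tau\one+t\ps$ with $\tau\in\CN$ and $t\in\RN$. This is the usual definition after multiplying $x$ by $\iota$. A graph is \emph{generically rigid} if this holds for almost every $\ps$.

We call the target \emph{mixed rigid} if
\begin{equation}\label{eq:mixed}
x_{ij}=0\ \text{ on }\Er,\qquad x_{ij}\in\RN z_{ij}^\star\ \text{ on }\Eb
\end{equation}
implies $x\in\CN\one$. An infinitesimally rigid framework $(\mathcal{G},\ps)$ with at least one range link is mixed rigid.

An \emph{expansive motion} at $\ps$ is a vector $v\in\CN^n$ with
\begin{equation}\label{eq:exp}
v_i=0\ \text{ for } i\in\cC,\qquad
v_{ij}\in\RN_{\ge0}\,z_{ij}^\star\ \text{ on }\Er,\qquad
\ip{z_{ij}^\star}{v_{ij}}\ge0\ \text{ on }\Eb .
\end{equation}
In words, the compass robots stay fixed, no link shrinks, and no range link turns.

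\subsection{Two known results}
The first result is the existence theorem for maximal monotone operators, applied with the inner product $\ip{K^{-1}x}{y}$.

\begin{lemma}[{\cite[Ch.~III]{Brezis}}]\label{lem:brezis}
On a Euclidean space, let $U$ be a finite convex function, $L$ a linear map with $\ip{Lx}{x}\ge0$ for all $x$, $K$ a symmetric positive definite map, and $f$ a vector. Then $\dot p\in K(f-\partial U(p)-Lp)$ has a unique locally absolutely continuous solution on $[0,\infty)$ for each initial value.
\end{lemma}

The second follows from definable choice and cell decomposition.

\begin{lemma}[{\cite[Chs.~3 and 6]{vdD}}]\label{lem:select}
Let $Z\subset\RN^a\times\RN^b$ be semialgebraic, with projection $Y\subset\RN^a$. Outside a Lebesgue null set, each point of $Y$ has a neighborhood in $\RN^a$ on which there is a continuous map $v(\cdot)$ with $(p,v(p))\in Z$.
\end{lemma}

\section{The $n$-Robot Setup with Heterogeneous Sensing}\label{sec:setup}

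A \emph{law} is a $C^2$ map $F:\Omega\to\CN^n$ that respects the sensors in the following sense.
\begin{itemize}
\item If $i\in\cR$, then $F_i(p)$ depends only on $(z_{ij})_{j\in\mathcal{N}_i}$.
\item If $i\in\cB$, then $F_i(p)$ depends only on $(g_{ij})_{j\in\mathcal{N}_i}$.
\item If $i\notin\cC$, then $F_i$ is \emph{equivariant}: $F_i(\lambda p)=\lambda F_i(p)$ whenever $|\lambda|=1$.
\end{itemize}
The last condition says that the motion of robot $i$ does not depend on the orientation of its frame. Each robot chooses a gain $k_i>0$, and the closed loop is
\begin{equation}\label{eq:loop}
\dot p_i=k_iF_i(p),\qquad i\in\cV .
\end{equation}
We put $K=\operatorname{diag}(k_i)$ and $\|x\|_K^2=\sum_i|x_i|^2/k_i$.

We say that $F$ \emph{secures} $\ps$, or is a \emph{contracting law} for $\ps$, if
\begin{enumerate}[label=(S\arabic*)]
\item $F(\ps)=0$;
\item $\ip{F(p)-F(q)}{p-q}\le0$ for all $p,q\in\Omega$;
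\item $\ip{DF(\ps)x}{x}<0$ for all $x\notin\CN\one$.
\end{enumerate}
The left side of (S2) is the derivative of $\frac12\|p-q\|_K^2$ along two solutions of \eqref{eq:loop}, whatever the gains. Condition (S3) makes the decrease strict for the linearization at the target. Giving the robots unequal weights in (S2) and (S3) would add no generality, since the weights can be absorbed into the $F_i$.

Our problem is to decide, from $\mathcal{G}$, $\cC$, $\cR$ and $\ps$, whether a securing law exists, and to construct one when it does.

\section{Construction of a Securing Law}\label{sec:suff}

\subsection{The control law}
Choose real weights $\omega_{ij}=\omega_{ji}\ge0$ on the bearing links, and complex weights $c_{ij}$ and $c_{ji}$ on the range links. Consider
\begin{equation}\label{eq:law}
F_i(p)=\sum_{j:\,\{i,j\}\in\Eb}\omega_{ij}\,(g_{ij}-g_{ij}^\star)+\sum_{j:\,\{i,j\}\in\Er}c_{ij}\,(z_{ij}-z_{ij}^\star).
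\end{equation}
Define
\begin{equation}\label{eq:UL}
U(p)=\sum_{\Eb}\omega_{ij}d_{ij},\qquad
(Lx)_i=-\sum_{j:\,\{i,j\}\in\Er}c_{ij}x_{ij},\qquad
f=\nabla U(\ps)+L\ps .
\end{equation}
Then $F(p)=f-\nabla U(p)-Lp$. The function $U$ is convex, and on $\Omega$
\begin{equation}\label{eq:hess}
D^2U(p)[x,x]=\sum_{\Eb}\frac{\omega_{ij}}{d_{ij}}\ip{\iota g_{ij}}{x_{ij}}^2 .
\end{equation}
When two neighbors meet, we let $g_{ij}=-g_{ji}$ take any value in the closed unit disk. Thus the closed loop is understood as $\dot p\in K(f-\partial U(p)-Lp)$.

We require the following of the weights:
\begin{enumerate}[label=(W\arabic*)]
\item $f_i=0$ for every $i\notin\cC$;
\item $\ip{Lx}{x}\ge0$ for all $x$;
\item $\ip{Lx}{x}+\sum_{\Eb}\omega_{ij}\ip{\iota g_{ij}^\star}{x_{ij}}^2>0$ for all $x\notin\CN\one$.
\end{enumerate}
Under (W1), the starred terms in \eqref{eq:law} cancel at every robot without a compass. Such a robot therefore never needs the desired directions in its own frame.

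\begin{lemma}\label{lem:conv}
Assume (W1)--(W3). Then \eqref{eq:law} is a law that secures $\ps$. For all gains $k_i>0$ and every $p(0)\in\CN^n$, the closed loop has a unique solution, $\sum_ip_i/k_i$ is constant, and
\begin{equation}\label{eq:rate}
\|p(t)-p^\infty\|_K\le e^{-\mu t}\,\|p(0)-p^\infty\|_K .
\end{equation}
Here $p^\infty$ is the point of $\mathcal{S}_p$ with the same value of $\sum_ip_i/k_i$. For fixed gains, $\mu>0$ can be chosen uniformly over bounded sets of initial errors.
\end{lemma}

\begin{proof}
Robots in $\cB$ have no range links, and (W1) makes $F_i$ equivariant for $i\notin\cC$. So $F$ is a law, and (S1) is immediate. Convexity of $U$ and (W2) give (S2). Equation \eqref{eq:hess}, (W2) and (W3) give (S3). Existence and uniqueness follow from Lemma~\ref{lem:brezis}.

Applying (W2) to $x+\tau\one$ gives $\ip{Lx}{x}+\ip{Lx}{\tau\one}\ge0$ for all $\tau\in\CN$. Hence $\sum_i(Lx)_i=0$. The bearing terms cancel in pairs, so $\sum_i\dot p_i/k_i=0$.

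Let $x=p-p^\infty$, so that $\sum_ix_i/k_i=0$ and $x_{ij}=z_{ij}-z_{ij}^\star$. For almost every $t$,
\begin{equation}\label{eq:diss}
\frac{d}{dt}\frac12\|x\|_K^2=-\ip{Lx}{x}-\sum_{\Eb}\omega_{ij}\ip{g_{ij}-g_{ij}^\star}{z_{ij}-z_{ij}^\star}.
\end{equation}
On each bearing link we have $|g|\le1$ and $\ip{g}{z}=d$, also when $z=0$. Therefore
\[
\ip{g-g^\star}{z-z^\star}=d-\ip{g^\star}{z}+d^\star\bigl(1-\ip{g}{g^\star}\bigr)\ge d-\ip{g^\star}{z}\ge0 .
\]
So $\|x\|_K$ does not increase, and all link lengths stay below a constant $M$ determined by a bound on $\|x(0)\|_K$. Moreover,
\[
\ip{\iota g_{ij}^\star}{x_{ij}}^2=d_{ij}^2-\ip{g_{ij}^\star}{z_{ij}}^2\le2M\bigl(d_{ij}-\ip{g_{ij}^\star}{z_{ij}}\bigr).
\]
The right side of \eqref{eq:diss} is thus at most
\[
-\ip{Lx}{x}-\frac1{2M}\sum_{\Eb}\omega_{ij}\ip{\iota g_{ij}^\star}{x_{ij}}^2 .
\]
By (W2) and (W3), this quadratic form is negative definite on the subspace $\sum_ix_i/k_i=0$. This gives \eqref{eq:rate}.
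\end{proof}

\subsection{Choosing the weights}
If the weights are symmetric, $c_{ij}=c_{ji}$, then
\begin{equation}\label{eq:sym}
\ip{Lx}{x}=\sum_{\Er}(\operatorname{Re}c_{ij})\,|x_{ij}|^2 .
\end{equation}
The imaginary parts do not appear. They are therefore free to be used for meeting (W1).

\begin{lemma}\label{lem:LP}
Let $\ps$ be mixed rigid. The linear program
\begin{equation}\label{eq:LP}
\omega_{ij}\ge1\ \text{ on }\Eb,\qquad c_{ij}=c_{ji},\ \ \operatorname{Re}c_{ij}\ge1\ \text{ on }\Er,\qquad f_i=0\ \text{ for }i\notin\cC
\end{equation}
is feasible if and only if $\ps$ has no nonzero expansive motion. Every solution satisfies (W1)--(W3).
\end{lemma}

\begin{proof}
For symmetric weights and any $v$,
\begin{equation}\label{eq:pair}
\ip{f}{v}=\sum_{\Eb}\omega_{ij}\ip{g_{ij}^\star}{v_{ij}}+\sum_{\Er}\ip{c_{ij}z_{ij}^\star}{v_{ij}} .
\end{equation}
Let the weights range over $\omega_{ij}\ge0$ and $\operatorname{Re}c_{ij}\ge0$. The vectors $(f_i)_{i\notin\cC}$ then form a finitely generated convex cone. Since $\operatorname{Im}c_{ij}$ is unrestricted, \eqref{eq:pair} shows that its dual cone consists exactly of the expansive motions. If only $v=0$ is expansive, the cone is the whole space. It then contains the negative of the vector produced by setting all weights to $1$. Adding the two sets of weights solves \eqref{eq:LP}.

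Conversely, let the weights solve \eqref{eq:LP} and let $v$ be expansive. Then $\ip{f}{v}=0$, and every term in \eqref{eq:pair} is nonnegative. So $v_{ij}=0$ on $\Er$ and $\ip{g_{ij}^\star}{v_{ij}}=0$ on $\Eb$. Thus $\iota v$ satisfies \eqref{eq:mixed}, and $v\in\CN\one$. As $\cC\ne\emptyset$, we get $v=0$.

Finally, (W2) follows from \eqref{eq:sym}. The form in (W3) vanishes only on solutions of \eqref{eq:mixed}, so (W3) follows from mixed rigidity.
\end{proof}

Lemmas~\ref{lem:conv} and \ref{lem:LP} together prove the first main result.

\begin{theorem}\label{thm:suff}
Consider a team with any connected undirected graph and any sensor sets $\cC\ne\emptyset$ and $\cR$. Let the target be mixed rigid and have no nonzero expansive motion. Then the law \eqref{eq:law} with weights from \eqref{eq:LP} secures it. For all gains $k_i>0$ and every initial configuration, the solution converges exponentially to a point of $\mathcal{S}_p$. In particular, there are no moving configurations and no undesired equilibria.
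\end{theorem}

\subsection{Three classes of teams}
The first consequence covers teams of distance and bearing robots.

\begin{corollary}\label{cor:DB}
Let every robot have a compass or a range sensor. Let $(\mathcal{G},\ps)$ be infinitesimally rigid, with at least one range link. Suppose that in the target each robot without a compass lies in the interior of the convex hull of its neighbors. Then the conclusions of Theorem~\ref{thm:suff} hold.
\end{corollary}

\begin{proof}
Suppose that $v\ne0$ is expansive, and let $a$ be an entry of $v$ of largest modulus. Among the robots with $v_i=a$, choose one that maximizes $\ip{p_i^\star}{a}$. This robot has no compass. So it has a range sensor, and it has a neighbor $j$ with $\ip{z_{ij}^\star}{a}>0$.

If $\{i,j\}\in\Eb$, then $j\in\cB\subset\cC$. Hence $\ip{z_{ij}^\star}{v_{ij}}=-\ip{z_{ij}^\star}{a}<0$, contrary to \eqref{eq:exp}. If $\{i,j\}\in\Er$, then $v_j=a+tz_{ij}^\star$ with $t\ge0$, and $|v_j|\le|a|$ forces $t=0$. Then $v_j=a$, contrary to the choice of $i$.
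\end{proof}

The second shows that two compasses can recover the convergence rate of the displacement law, which uses $n$ compasses.

\begin{corollary}\label{cor:two}
Let $\cR=\cV$ and $|\cC|\ge2$, and let $(\mathcal{G},\ps)$ be infinitesimally rigid. Then there are real numbers $\gamma_{ij}=\gamma_{ji}$ such that $c_{ij}=1+\iota\gamma_{ij}$ solves \eqref{eq:LP}. With unit gains, \eqref{eq:rate} holds for every initial configuration, with $\mu$ equal to the smallest positive eigenvalue of the Laplacian of $\mathcal{G}$.
\end{corollary}

\begin{proof}
Purely imaginary symmetric weights produce a linear space of vectors $(f_i)_{i\notin\cC}$. By \eqref{eq:pair}, its orthogonal complement consists of the $v$ that vanish on $\cC$ and have $v_{ij}\in\RN z_{ij}^\star$ on all links. Such a $v$ equals $\tau\one+t\ps$ and vanishes at two distinct points, so $v=0$. Hence imaginary weights can cancel the vector produced by the weights $1$. The rate follows from \eqref{eq:diss} and \eqref{eq:sym}.
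\end{proof}

The numbers $\gamma_{ij}$ may be large when the framework is close to flexible. In the third consequence, interior robots need neither a compass nor a range sensor. The weights are the classical spider web stress of a Delaunay triangulation \cite{Ash}.

\begin{corollary}\label{cor:del}
Let $n\ge3$, with no three target positions collinear and no four concyclic. Let $\mathcal{G}$ be their Delaunay triangulation. If the vertices of the convex hull have compasses and some pair of neighbors has range sensors, then the conclusions of Theorem~\ref{thm:suff} hold.
\end{corollary}

\begin{proof}
A triangulation is infinitesimally rigid, so the target is mixed rigid. Let $\ell_{ij}>0$ be the length of the Voronoi edge dual to $\{i,j\}$, and put $\ell_{ij}=1$ on hull edges. The Voronoi cell of an interior robot $i$ is a bounded polygon with side lengths $\ell_{ij}$ and outer normals $g_{ij}^\star$. Hence $\sum_j\ell_{ij}g_{ij}^\star=0$. A large multiple of the weights $\omega_{ij}=\ell_{ij}$ and $c_{ij}=\ell_{ij}/d_{ij}^\star$ solves \eqref{eq:LP}, and Lemma~\ref{lem:LP} applies.
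\end{proof}

\section{Analysis of Arbitrary Securing Laws}\label{sec:nec}

We now turn to the converse. Throughout this section, $F$ is any law that secures $\ps$. Each robot may combine its measurements in an arbitrary nonlinear way.

\subsection{Averaging over rotations}
Define
\[
\bF(p)=\frac1{2\pi}\int_0^{2\pi}e^{-\iota\theta}F(e^{\iota\theta}p)\,d\theta .
\]

\begin{lemma}\label{lem:avg}
The map $\bF$ is a law whose components are all equivariant. It satisfies (S2) and (S3), and $\bF_i=F_i$ for $i\notin\cC$. Moreover, $\sum_iF_i=\sum_i\bF_i=0$ on $\Omega$, and $\bF$ is bounded on bounded subsets of $\Omega$.
\end{lemma}

\begin{proof}
The sensing conditions, equivariance, (S2) and the identity $\bF_i=F_i$ for $i\notin\cC$ follow from the formula. For $x\notin\CN\one$, the function $\lambda\mapsto\ip{DF(\lambda\ps)\lambda x}{\lambda x}$ is continuous and nonpositive on the unit circle. It is negative at $\lambda=1$, and its average is $\ip{D\bF(\ps)x}{x}$. This gives (S3).

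Replacing $p$ by $p+\tau\one$ in (S2), with $\tau$ arbitrary, shows that $\sum_iF_i$ is constant. By (S1) the constant is zero, and averaging gives $\sum_i\bF_i=0$.

Fix $r>0$, and choose finitely many points of $\Omega$ whose convex hull contains the ball of radius $r+1$. For each chosen point $q$ and each $p\in\Omega$ with $\|p\|\le r$, (S2) gives
\[
\ip{\bF(p)}{p-q}\le\ip{\bF(q)}{p-q}\le M,
\]
with $M$ independent of $p$ and $q$. Taking convex combinations gives $\ip{\bF(p)}{y}\le M$ whenever $\|y\|\le1$. So $\|\bF(p)\|\le M$.
\end{proof}

\subsection{Robots without a range sensor}
These robots turn out to have no freedom beyond the weights in \eqref{eq:law}.

\begin{proposition}\label{prop:bearing}
There are weights $\omega_{ij}=\omega_{ji}\ge0$ on $\Eb$ such that $\bF_b=\sum_{j\in\mathcal{N}_b}\omega_{bj}g_{bj}$ for every $b\in\cB$.
\end{proposition}

\begin{proof}
Fix $b\in\cB$. Write $g_{bj}=e^{\iota\theta_j}$, $\nu_j=\iota g_{bj}$ and $\bF_b=\varphi(\theta)$. Every tuple $\theta$ occurs in $\Omega$, so $\varphi$ is $C^2$ on the whole torus. The differential form of (S2), applied to a displacement $y\in\CN$ of robot $b$ alone, reads
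\[
\sum_{j\in\mathcal{N}_b}\frac{1}{d_{bj}}\ip{\partial_j\varphi}{y}\ip{\nu_j}{y}\ge0 .
\]
Let one distance $d_{bj}$ tend to zero, keeping $\theta$ and the other distances fixed. This gives $\ip{\partial_j\varphi}{y}\ip{\nu_j}{y}\ge0$ for all $y$. Hence $\partial_j\varphi=a_j(\theta)\nu_j$ with $a_j\ge0$.

For $k\ne j$, equality of mixed derivatives gives $(\partial_ka_j)\nu_j=(\partial_ja_k)\nu_k$. The vectors $\nu_j$ and $\nu_k$ are independent over $\RN$ on a dense set, so $\partial_ka_j=0$ everywhere. By equivariance, $a_j$ is also invariant under a common shift of all angles. It is therefore a constant $\omega_{bj}\ge0$. The difference $\varphi-\sum_j\omega_{bj}g_{bj}$ is constant and equivariant, hence zero.

If $j\in\cR$, we define $\omega_{jb}=\omega_{bj}$. If $j\in\cB$, symmetry has to be proved. Displace $b$ by $s\nu_j$ and $j$ by $s'\nu_j$. Multiply the differential form of (S2) by $d_{bj}$, and let $p_j\to p_b$ with $g_{bj}$ fixed. The terms of the other links disappear, leaving
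\[
(s'-s)(\omega_{bj}s-\omega_{jb}s')\le0\qquad\text{for all }s,s'\in\RN .
\]
Taking $s=1$ and letting $s'\to1$ from both sides gives $\omega_{bj}=\omega_{jb}$.
\end{proof}

Let $U$ be defined by \eqref{eq:UL} with these weights, and put
\[
H=\bF+\nabla U .
\]
Then $H_b=0$ for $b\in\cB$, and $\sum_iH_i=0$. Each $H_i$ is equivariant, is bounded on bounded sets, and depends only on $(z_{ij})_{j\in\mathcal{N}_i}$. By (S2),
\begin{equation}\label{eq:DH}
\ip{DH(p)x}{x}\le D^2U(p)[x,x]\qquad\text{for all }p\in\Omega,\ x\in\CN^n .
\end{equation}

\subsection{Robots with a range sensor}
The remainder $H$ may depend on the positions $p_{\cB}$ of the robots in $\cB$, and \eqref{eq:DH} does not say that $H$ is contracting by itself. We show that it still exerts no net force on a cluster, and that it cannot push a block outward.

\begin{lemma}\label{lem:net}
For every cluster $Q$, we have $\sum_{i\in Q}H_i=0$ on $\Omega$.
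\end{lemma}

\begin{proof}
Let $N=\sum_{i\in Q}H_i=-\sum_{i\in\cR\setminus Q}H_i$. No link joins $Q$ to $\cR\setminus Q$. The first expression is therefore independent of the positions in $\cR\setminus Q$, and the second is independent of those in $Q$. So $N$ is a function of $p_{\cB}$ alone.

Let $y$ be supported on $\cB$, and put $x=y+\tau\one_Q$. Apply \eqref{eq:DH} at $p+T\one_Q$ for large real $T$. The left side equals $\ip{DN(p)y}{\tau}$. As $T\to\infty$, the terms of \eqref{eq:hess} for links that touch $Q$ tend to zero. The other terms depend on neither $T$ nor $\tau$. Thus $\ip{DN(p)y}{\tau}$ is bounded above as a function of $\tau\in\CN$, which forces $DN(p)y=0$. So $N$ is constant, and equivariance makes it zero.
\end{proof}

This already gives restrictions that hold for every graph and every target.

\begin{proposition}\label{prop:basic}
If $\ps$ can be secured, then:
\begin{enumerate}
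\item $\ps$ is mixed rigid, and in particular there is a range link;
\item at least two robots have a compass;
\item every vertex of the convex hull of the target has a compass or a range sensor.
\end{enumerate}
\end{proposition}

\begin{proof}
1. A solution $x$ of \eqref{eq:mixed} is constant on each cluster. By Lemma~\ref{lem:net}, $\ip{H(p)}{x}=0$ for all $p$, so $\ip{DH(\ps)x}{x}=0$. Also $D^2U(\ps)[x,x]=0$. Property (S3) of $\bF$ gives $x\in\CN\one$. Without range links, $x=\ps$ would solve \eqref{eq:mixed}.

2. If $|\cC|=1$, then $\sum_iF_i=0$ makes every $F_i$ equivariant. So $DF(\ps)(\iota\ps)=\iota F(\ps)=0$, contrary to (S3).

3. A hull vertex $b$ with neither sensor has $F_b=\sum_j\omega_{bj}g_{bj}$, and its desired bearings lie in an open half-plane. Then (S1) forces all $\omega_{bj}=0$. So $F_b$ vanishes identically, and (S3) fails for a displacement of $b$ alone.
\end{proof}

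Thus, in Corollary~\ref{cor:del} with two range sensors, neither range sensor can be removed, and at most two compasses could be saved. Also, a team in which all links join a distance robot to a bearing robot has no contracting law. This applies to the three robots of \cite{Chan2}, whatever terms are added to their laws.

\begin{lemma}\label{lem:virial}
We have $\ip{H(p)}{p}\le0$ for all $p\in\Omega$.
\end{lemma}

\begin{proof}
Let $\Xi$ be the set of limit points of $-\bF(q)$ as $q\to0$ in $\Omega$. By Lemma~\ref{lem:avg}, it is nonempty and compact, and $\Xi=-\Xi$. Its support function $h(p)=\max_{\xi\in\Xi}\ip{\xi}{p}$ is convex, even and Lipschitz. Letting $q\to0$ in (S2) gives
\begin{equation}\label{eq:h}
h(p)\le-\ip{\bF(p)}{p},\qquad p\in\Omega .
\end{equation}

Apply \eqref{eq:h} to $tp$, divide by $t$, and let $t\downarrow0$ along a sequence for which $-\bF(tp)$ converges. The limit $\xi\in\Xi$ satisfies $h(p)\le\ip{\xi}{p}$. So it attains the maximum and is a subgradient of $h$ at $p$. By Proposition~\ref{prop:bearing}, $\xi_b=\nabla_bU(p)$ for all $b\in\cB$. Hence the derivatives of the Lipschitz function $h-U$ with respect to $p_{\cB}$ vanish almost everywhere. It follows that
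\[
h(p)=U(p)+\Phi(p_{\cR})\qquad\text{on }\CN^n,
\]
where $\Phi$ is even and $\Phi(0)=0$.

Place all robots of $\cB$ at the real point $T$. Convexity of $h$ at the midpoint of $p_{\cR}$ and $-p_{\cR}$ gives
\[
2\Phi(p_{\cR})\ge-\sum_{i\in\cR}\ \sum_{b\in\mathcal{N}_i\cap\cB}\omega_{ib}\bigl(|T-p_i|+|T+p_i|-2|T|\bigr).
\]
The right side tends to zero as $T\to\infty$, so $h\ge U$. Finally, $\ip{\nabla U(p)}{p}=U(p)$ and \eqref{eq:h} give $\ip{H(p)}{p}\le U(p)-h(p)\le0$.
\end{proof}

We next localize this inequality to one block. Let $\beta$ be a block in the cluster $Q$. Deleting its links splits $Q$ into components $Q_i^\beta$, one for each vertex $i$ of $\beta$. Define
\[
N_i^\beta=\sum_{k\in Q_i^\beta}H_k,\qquad m_\beta(p)=-\sum_{i\in\beta}\ip{N_i^\beta(p)}{p_i}.
\]
By Lemma~\ref{lem:net}, $\sum_{i\in\beta}N_i^\beta=0$.

\begin{lemma}\label{lem:block}
We have $m_\beta\ge0$ on $\Omega$.
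\end{lemma}

\begin{proof}
We first show that $N_i^\beta$ does not depend on $p_k$ when $k\in\cR$ is not a vertex of $\beta$. The only range links leaving $Q_i^\beta$ are links of $\beta$. So if $k\notin Q_i^\beta$, no robot of $Q_i^\beta$ senses $k$, and the claim holds. If $k\in Q_i^\beta$, this argument applies to every $N_j^\beta$ with $j\ne i$, and $N_i^\beta$ is minus their sum.

Fix $p\in\Omega$. Form $\hat p$ by moving each set $Q_i^\beta$ to the point $p_i$ and all other clusters to the origin, leaving $\cB$ in place. Choose $q^{(l)}\in\Omega$ that converge to $\hat p$ and agree with $p$ on $\beta$ and on $\cB$. By the first paragraph, $\ip{H(q^{(l)})}{\hat p}=-m_\beta(p)$. The vectors $H(q^{(l)})$ are bounded, so Lemma~\ref{lem:virial} gives
\[
-m_\beta(p)=\lim_{l\to\infty}\ip{H(q^{(l)})}{q^{(l)}}\le0 .\qedhere
\]
\end{proof}

\subsection{Expansive motions}
Call $v$ a \emph{block dilation} at $\ps$ if each block $\beta$ has a rate $t_\beta\ge0$ such that $v_{ij}=t_\beta z_{ij}^\star$ on all links of $\beta$.

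\begin{proposition}\label{prop:noexp}
For every $\mathcal{G}$, $\cC\neq\emptyset$ and $\cR$, there is a null set of targets with the following property. If a target outside this set can be secured, then no nonzero expansive motion is a block dilation.
\end{proposition}

\begin{proof}
Consider the pairs $(p,v)$ in which $p\in\Omega$ and $v\ne0$ is an expansive block dilation at $p$. They form a semialgebraic set, and we take the null set given by Lemma~\ref{lem:select}. Suppose that $\ps$ lies outside it, is secured by $F$, and has such a motion. Let $v(\cdot)$ be a continuous selection near $\ps$, and let $v=v(\ps)$ have rates $t_\beta$. We show that $v$ violates (S3) for $\bF$.

\emph{Step 1: a balance identity.} Let $w$ be any block dilation at $\ps$, with rates $r_\beta$. Let $\pi^\beta\in\CN^n$ equal $p_i^\star$ on $Q_i^\beta$, for each $i\in\beta$, and zero elsewhere. Then $\pi^\beta_{ij}=z_{ij}^\star$ on the links of $\beta$, and $\pi^\beta_{ij}=0$ on all other range links. So $w-\sum_\beta r_\beta\pi^\beta$ is constant on each cluster. Lemma~\ref{lem:net} gives
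\begin{equation}\label{eq:Hw}
\ip{H(p)}{w}=\sum_\beta r_\beta\sum_{i\in\beta}\ip{N_i^\beta(p)}{p_i^\star}\qquad\text{for all }p\in\Omega .
\end{equation}
If $w$ vanishes on $\cC$, then $\ip{\bF(\ps)}{w}=0$, because $\bF_i(\ps)=0$ for $i\notin\cC$. By \eqref{eq:Hw}, this reads
\begin{equation}\label{eq:balance}
\sum_{\Eb}\frac{\omega_{ij}}{d_{ij}^\star}\ip{z_{ij}^\star}{w_{ij}}+\sum_\beta r_\beta\,m_\beta(\ps)=0 .
\end{equation}

\emph{Step 2: $\ip{DH(\ps)v}{v}=0$.} For $w=v$, every term of \eqref{eq:balance} is nonnegative. So $m_\beta(\ps)=0$ whenever $t_\beta>0$. For these blocks, $\ps$ minimizes $m_\beta$ by Lemma~\ref{lem:block}, and hence $Dm_\beta(\ps)=0$.

On the vertices of $\beta$ we have $v_i=\tau_\beta+t_\beta p_i^\star$ for some $\tau_\beta\in\CN$. Differentiating $m_\beta$ and using $\sum_iN_i^\beta=0$ gives
\[
\sum_{i\in\beta}\ip{DN_i^\beta(\ps)v}{p_i^\star}=t_\beta m_\beta(\ps)-Dm_\beta(\ps)v .
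\]
The right side vanishes when $t_\beta>0$. Differentiating \eqref{eq:Hw}, with $w=v$, in the direction $v$ now proves the claim.

\emph{Step 3: $D^2U(\ps)[v,v]=0$.} For small $s>0$, let $w^s=v(\ps-sv)$. In the configuration $\ps-sv$, the links of $\beta$ are the vectors $(1-st_\beta)z_{ij}^\star$. So $w^s$ is also a block dilation at $\ps$, and it vanishes on $\cC$. As $w^s$ is expansive at $\ps-sv$, we have $\ip{z_{ij}^\star-sv_{ij}}{w_{ij}^s}\ge0$ on $\Eb$. Together with \eqref{eq:balance} and Lemma~\ref{lem:block}, this gives
\[
s\sum_{\Eb}\frac{\omega_{ij}}{d_{ij}^\star}\ip{v_{ij}}{w_{ij}^s}\le\sum_{\Eb}\frac{\omega_{ij}}{d_{ij}^\star}\ip{z_{ij}^\star}{w_{ij}^s}\le0 .
\]
Divide by $s$ and let $s\downarrow0$. Since $w^s\to v$, we obtain $\omega_{ij}|v_{ij}|^2=0$ on every bearing link. The claim follows from \eqref{eq:hess}.

Steps 2 and 3 give $\ip{D\bF(\ps)v}{v}=0$. By (S3), $v\in\CN\one$. Since $v$ vanishes on $\cC$, it is zero, which is a contradiction.
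\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:iff}
Consider a team with a connected undirected graph, $\cC\ne\emptyset$, and every block of $(\cR,\Er)$ generically rigid. For almost every target $\ps$, the following are equivalent:
\begin{enumerate}
\item some law secures $\ps$;
\item $\ps$ is mixed rigid and has no nonzero expansive motion;
\item the law \eqref{eq:law}, with weights solving \eqref{eq:LP}, secures $\ps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 2 implies statement 3 by Theorem~\ref{thm:suff}, and statement 3 implies statement 1. Assume statement 1. Mixed rigidity follows from Proposition~\ref{prop:basic}. For almost every target, all blocks are infinitesimally rigid. Every expansive motion is then a block dilation, and Proposition~\ref{prop:noexp} shows that it is zero.
\end{proof}

The assumption on the blocks places no restriction on the bearing links. It holds when $(\cR,\Er)$ is generically rigid. It also holds when $(\cR,\Er)$ is chordal, for example a forest.

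\section{Flexible Blocks and Signed Areas}\label{sec:area}

When a block is flexible, Theorem~\ref{thm:iff} can fail; see Section~\ref{sec:ring}. We now allow all graphs and all targets, and restrict the laws instead. Call a law \emph{additive} if every robot $i\in\cR$ has
\[
F_i(p)=F_i^0(p_{\cR})+\sum_{b\in\mathcal{N}_i\cap\cB}F_{ib}(z_{ib})
\]
with $C^2$ summands. Every law that is a sum of $C^2$ link terms is additive. If $\cR=\cV$, every law is additive. A \emph{gradient law} is one of the form $F=-\nabla V$, with a single potential $V$ for the whole team.

\begin{lemma}\label{lem:additive}
If $F$ secures $\ps$ and is an additive law or a gradient law, then $H$ does not depend on $p_{\cB}$, and $\ip{DH(p)x}{x}\le0$ for all $p\in\Omega$ and $x\in\CN^n$.
\end{lemma}

\begin{proof}
Averaging and adding $\nabla U$ preserve both forms. In the additive case, write $H_i=H_i^0+\sum_bH_{ib}(z_{ib})$. Differentiating $\sum_iH_i=0$ with respect to $p_b$ gives $\sum_iDH_{ib}(z_{ib})=0$. The arguments can be varied independently, so each $DH_{ib}$ is constant. In the gradient case, $DH$ is symmetric and its rows in $\cB$ vanish, so its columns in $\cB$ vanish too. In both cases, $DH(p)$ does not depend on $p_{\cB}$.

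Send the robots of $\cB$ to infinity so that the lengths of all bearing links diverge. Then \eqref{eq:hess} and \eqref{eq:DH} give $\ip{DH(p)x}{x}\le0$. Apply this to $x+y$, with $y$ supported on $\cB$. Since $H$ has no components in $\cB$, we get $\ip{DH\,x}{x}+\ip{DH\,y}{x}\le0$ for all such $x$ and $y$. Scaling $y$ shows that $DH\,y=0$.
\end{proof}

\begin{theorem}\label{thm:sdp}
Consider a team with any connected undirected graph, any sensor sets $\cC\ne\emptyset$ and $\cR$, and any target. An additive law secures the target if and only if there are weights satisfying (W1)--(W3). Such weights also exist whenever a gradient law secures the target. The law \eqref{eq:law} then converges exponentially from every initial configuration, for all gains $k_i>0$.
\end{theorem}

\begin{proof}
The law \eqref{eq:law} is additive, so sufficiency and convergence follow from Lemma~\ref{lem:conv}. For necessity, keep the weights $\omega_{ij}$ of Proposition~\ref{prop:bearing}. For $0<t\le1$, put
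\[
A_t=DH(t\ps),\qquad L_tx=-\tfrac12\bigl(A_tx-\iota A_t(\iota x)\bigr).
\]
The map $L_t$ is complex linear and annihilates $\one$. By Lemma~\ref{lem:additive}, its off-diagonal entries are supported on the range links. So it has the form \eqref{eq:UL}. Moreover,
\begin{equation}\label{eq:Lt}
\ip{L_tx}{x}=-\tfrac12\ip{A_tx}{x}-\tfrac12\ip{A_t(\iota x)}{\iota x}\ge-\tfrac12\ip{A_tx}{x}\ge0 .
\end{equation}

Equivariance gives $tA_t(\iota\ps)=\iota H(t\ps)$, while $A_t\ps=\frac{d}{dt}H(t\ps)$. Hence $2tL_t\ps=-\frac{d}{dt}[\,tH(t\ps)\,]$. As $H$ is bounded near the origin,
\begin{equation}\label{eq:disk}
-H(\ps)=\lim_{\varepsilon\downarrow0}\int_\varepsilon^12t\,L_t\ps\,dt .
\end{equation}

Let $\mathcal{P}$ be the cone of finite nonnegative combinations of the vectors $L_t\ps$. By \eqref{eq:disk}, $-H(\ps)$ lies in the closure of $\mathcal{P}$. We claim that it lies in the relative interior. Otherwise, some linear functional vanishes at $-H(\ps)$, is nonnegative on $\mathcal{P}$, and is not identically zero on $\mathcal{P}$. Applying it to \eqref{eq:disk} gives a continuous nonnegative integrand with zero integral. So it vanishes on every $L_t\ps$, which is a contradiction.

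Consequently $-H(\ps)-\eta L_1\ps\in\mathcal{P}$ for some $\eta>0$. There is thus a finite combination $L=\eta L_1+\sum_l\alpha_lL_{t_l}$, with $\alpha_l\ge0$, such that $L\ps=-H(\ps)$. For this $L$ we have $f=-\bF(\ps)$, which gives (W1). Inequality \eqref{eq:Lt} gives (W2). If the form in (W3) vanishes at $x$, then $D^2U(\ps)[x,x]=0$, and $\ip{A_1x}{x}=0$ by \eqref{eq:Lt}. Property (S3) of $\bF$ then gives $x\in\CN\one$.
\end{proof}

Conditions (W1)--(W3) are linear equations and linear matrix inequalities in the weights. They allow $c_{ij}\ne c_{ji}$, and this asymmetry has a geometric meaning. The identity $\sum_i(Lx)_i=0$ says that $\sum_j(c_{ij}-c_{ji})=0$ at every robot. So the antisymmetric part of $c$ is a circulation, that is, a complex combination of oriented cycles of range links.

On such a cycle, let $i^-$ and $i^+$ be the predecessor and the successor of $i$. Let $A(p)=\frac12\sum_i\operatorname{Im}(\bar p_ip_{i^+})$ be the signed area of the cycle. Its contribution to $(Lp)_i$ is a complex multiple of
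\[
z_{ii^+}-z_{ii^-}=2\iota\,\nabla_iA(p).
\]
For a triangle, $\nabla_iA$ is the direction of the area term in \cite{Chan2}. Thus whatever an additive law can secure can also be secured by symmetric link terms together with signed area terms. Table~\ref{tab:sum} collects the results.

\begin{table}[ht]
\centering
\caption{Conditions for the existence of a securing law.}\label{tab:sum}
\small
\begin{tabular}{lllp{4.6cm}l}
\toprule
Blocks & Targets & Laws & Condition & Status\\
\midrule
arbitrary & all & all & mixed rigid, no nonzero expansive motion & sufficient\\
generically rigid & almost all & all & the same & necessary and sufficient\\
arbitrary & all & additive & (W1)--(W3) are feasible & necessary and sufficient\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}\label{sec:ex}

\subsection{Two distance robots and two bearing robots}
By Proposition~\ref{prop:basic}, a team of distance and bearing robots that can be secured has at least four members. Four are enough. Let $\cR=\{1,2\}$ and $\cC=\{3,4\}$, and let all pairs except $\{3,4\}$ be links. Take the parallelogram
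\[
\ps=(0,\ 4,\ -5+12\iota,\ 9-12\iota).
\]
It consists of two triangles on the range link, so it is mixed rigid. Its sides are $d_{13}^\star=d_{24}^\star=13$ and $d_{14}^\star=d_{23}^\star=15$. Consider
\begin{align*}
F_1&=26\,g_{13}+15\,g_{14}+(\tfrac14-3\iota)\,z_{12}, &
F_3&=26\,(g_{31}-g_{31}^\star)+15\,(g_{32}-g_{32}^\star),\\
F_2&=15\,g_{23}+26\,g_{24}+(\tfrac14-3\iota)\,z_{21}, &
F_4&=15\,(g_{41}-g_{41}^\star)+26\,(g_{42}-g_{42}^\star).
\end{align*}
At the target, $F_1=(-10+24\iota)+(9-12\iota)+(1-12\iota)=0$, and $F_2=0$ by central symmetry. So the weights solve \eqref{eq:LP}, and the team converges from every initial configuration for all positive gains.

The perpendicular term cannot be omitted. Robot $1$ is a vertex of the convex hull, so positive real weights cannot satisfy (W1) there.

\subsection{A ring that needs a signed area}\label{sec:ring}
Let $\mathcal{G}$ be a cycle of $n\ge6$ robots, with $\cR=\cV$ and $\cC=\{1,2\}$. Let the target be the regular polygon $p_k^\star=\zeta^k$, where $\zeta=e^{2\pi\iota/n}$. Consider the circulant Hermitian form
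\[
q_0(x)=\sum_k|x_{k+1}-x_k|^2-4\tan(\pi/n)\,A(x)
\]
of the polygonal isoperimetric inequality \cite{Schoenberg}. On the Fourier mode $x_k=\zeta^{mk}$, $0\le m<n$, it takes the value
\[
\frac{4n\,\sin(\pi m/n)\,\sin(\pi(m-1)/n)}{\cos(\pi/n)} .
\]
So $q_0$ is positive semidefinite, with kernel spanned by $\one$ and $\ps$. The Hermitian matrix $L$ of $q_0(x)+|x_{12}|^2$ therefore satisfies (W1)--(W3), and the target can be secured.

Symmetric weights cannot satisfy these conditions. By (W1), the product $c_{k,k+1}z_{k,k+1}^\star$ would have a common value $\phi$ on all links other than $\{1,2\}$. On those links, $\operatorname{Re}c_{k,k+1}$ has the sign of $\ip{\phi}{z_{k,k+1}^\star}$. A closed half-plane contains at least three of the $n$ link directions, so at least two of those links have $\operatorname{Re}c_{k,k+1}\le0$. By \eqref{eq:sym}, the indicator vector of an arc between these two links violates (W3).

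Finally, the link vectors $z_{k,k+1}^\star$ other than $z_{12}^\star$ positively span the plane. A positive linear relation among them defines a nonzero expansive motion, and this remains true for nearby targets. Those targets can still be secured. Indeed, a small symmetric correction of the weights along the path $2,3,\dots,n,1$ restores (W1), and by \eqref{eq:sym} it preserves (W2) and (W3). Hence the assumption on the blocks in Theorem~\ref{thm:iff} cannot be dropped.

\section{Conclusions \& Future Work}\label{sec:concl}

We studied contracting formation laws for planar teams of any size with mutual but heterogeneous sensing. If the target is mixed rigid and has no nonzero expansive motion, a linear program yields a law that converges exponentially from every initial configuration, with no condition on the positive robot gains. When the blocks formed by the range-sensing robots are generically rigid, this criterion is exact among all $C^2$ contracting laws for almost every target. For additive laws, an exact semidefinite criterion holds on every graph, and signed areas supply the only further terms.

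We have not determined whether laws that are not additive can secure more targets when flexible blocks and robots without range sensors are both present. Directed sensing, collision avoidance and formations in three dimensions also remain open.

\end{document}
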